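\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\mul}{\mu_1^{\rm lin}}

\begin{document}

\title{Population Covariate Balance and a Minimum-Cut Condition\\ for Root-$n$ Causal Inference in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With more covariates than observations, a treatment effect can be estimated at the root-$n$ rate if one of two nuisance models is very sparse. In this paper, we show that these two sparsity conditions are the extreme cases of a weaker condition. We join the treatment, the $d$ covariates and the outcome in a network. Its capacities come from linear working models for the outcome and the inverse propensity score, and from the precision matrix of the covariates in the treated group. Suppose that one working model is correct, and assume unconfoundedness, overlap, sub-Gaussian tails, bounded eigenvalues and $\log d\le n^{1/2}$. We construct an estimator whose error is of order $n^{-1/2}$ plus the capacity of the minimum cut of this network. When that capacity is $o(n^{-1/2})$ and the outcome noise is nondegenerate, we obtain honest confidence intervals. Both models may be dense, and no small adjustment set need exist. The rate is minimax over the class defined by a bound on the cut, if $d$ is large enough relative to that bound. The main tool is a one-pass algorithm whose output satisfies the optimality conditions of the Lasso \emph{in the population}, up to an error of order $\{\log(d\vee n)/n\}^{1/2}$, with no assumption of sparsity or correct specification. For the logistic propensity score, we prove a doubly robust version of the result for cuts that consist only of covariates.
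\end{abstract}

\section{Introduction}

Weighting by the propensity score \citep{rr83} removes confounding by balancing covariates between treatment groups. When the number $d$ of covariates exceeds the sample size $n$, they cannot all be balanced exactly. \citet{npi20} observed that it is enough to balance the outcome regression, a property they called weak covariate balance. They obtained root-$n$ confidence intervals when either a propensity score model or an outcome model is correct. Their theory requires both fitted models to have $o(n^{1/2}/\log d)$ nonzero coefficients in the limit. Later work reduced this to sparsity of one model, a condition now known as minimal sparsity \citep{lww23}.

Sparsity of either model is nevertheless a strong requirement. It limits the number of predictors of the treatment, or of the outcome, whether or not those predictors carry much confounding. A large database can easily contain thousands of weak predictors of each.

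In this paper, we show that root-$n$ inference is possible whenever the \emph{connection} between the treatment and the outcome is narrow. Let $\beta^*$ and $\alpha^*$ be the coefficients of linear working models for the inverse propensity score and the outcome. Let $\Omega$ be the inverse of the second moment matrix of the covariates in the treated group, and let $\lambda\asymp\{\log(d\vee n)/n\}^{1/2}$. Divide the covariates into a set $I$ on the side of the treatment, a set $P$ on the side of the outcome, and a set $S$ between them. Define
\begin{equation}\label{eq:cut}
\cut(I,S,P)=\lambda^2|S|+\lambda\sum_{j\in P}|\beta_j^*|+\lambda\sum_{j\in I}|\alpha_j^*|+\lambda^2\sum_{j\in I,\,k\in P}|\Omega_{jk}|,
\qquad F=\min_{I,S,P}\cut(I,S,P).
\end{equation}
Under the regularity conditions of Section~\ref{sec:ass}, and if one working model is correct, our estimator has error $O_p(n^{-1/2}+F)$. It is asymptotically normal when $F=o(n^{-1/2})$ and the outcome noise is nondegenerate. It does not need to know or estimate the best partition. Taking $I=\emptyset$ or $P=\emptyset$ recovers the sparsity conditions on $\beta^*$ and on $\alpha^*$. Every other partition gives a further sufficient condition, under which neither model has to be estimated consistently. A lower bound shows that the rate $n^{-1/2}+F$ cannot be improved in the worst case when $d$ is sufficiently large.

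The result rests on a second one, which is of separate interest. A penalized balancing estimator controls imbalance in the sample to which it was fitted. The usual argument that transfers this control to the population relies on sparsity. We give an algorithm that needs none. For a smooth and locally strongly convex loss, it returns a coefficient vector that solves the population Lasso problem up to a perturbation of size $\lambda/2$ in each coordinate of the gradient. The bias of the treatment effect estimator can then be studied by deterministic arguments.

The paper draws on three lines of research, which Section~\ref{sec:compare} discusses further. First, a large literature studies treatment effects under sparsity of both nuisance models \citep{bch14,farrell15,tan20,npi20} or of one \citep{aiw18,bwz19,bcnz19,ws24,lww23}. We replace these conditions by a bound on~\eqref{eq:cut}. Second, work on covariate selection separates confounders from instruments and prognostic variables \citep{dwr11,gsk21,tkpw23}. Our partition is a quantitative version of that classification. Third, population balance is a form of multiaccuracy \citep{hkrr18,kgz19}. Our algorithm obtains it together with a sign condition, by combining iterative soft thresholding \citep{ddd04} with recursive gradient estimates \citep{sarah17,spider18}.

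We write $\|v\|_q$ for the $\ell_q$ norm of a vector, $\|v\|=\|v\|_2$, and $v_S$ for the subvector indexed by $S$. For a random variable, $\|Z\|_{L^q}=(\EE|Z|^q)^{1/q}$ and $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|Z\|_{L^q}$. We set $\ell=\log(d\vee n)$ and $\pi(u)=1/(1+e^{-u})$. Positive constants $c,C$ depend only on the constants in the assumptions and the fixed tuning constants. All limits hold along arbitrary sequences of distributions that satisfy the assumptions, and are therefore uniform.

\section{The Proposed Methodology}

\subsection{Setup}

We observe $n$ independent copies of $O=(X,T,Y)$. Here $X\in\RR^d$ has first coordinate $X_1=1$, $T\in\{0,1\}$ is the treatment, and $Y=Y(T)$ is the observed potential outcome. We estimate $\mu_1^*=\EE Y(1)$. The same method applied to $1-T$ estimates $\EE Y(0)$, and the difference estimates the average treatment effect.

Let $\pi^*(X)=\PP(T=1\mid X)$ and $m(X)=\EE\{Y(1)\mid X\}$, and define
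\[
\Sigma=\EE(TXX^\top),\qquad \Omega=\Sigma^{-1},\qquad \beta^*=\Omega\,\EE X,\qquad \alpha^*=\Omega\,\EE(TYX).
\]
Thus $X^\top\beta^*$ and $X^\top\alpha^*$ are the least squares approximations of $1/\pi^*(X)$ and $Y$ among the treated. Put $\mul=\EE(X^\top\alpha^*)$. Under unconfoundedness,
\begin{equation}\label{eq:miss}
\mu_1^*-\mul=\EE\big[T\{1/\pi^*(X)-X^\top\beta^*\}\{m(X)-X^\top\alpha^*\}\big].
\end{equation}
Hence $\mul=\mu_1^*$ if either $m$ or $1/\pi^*$ is linear. Logistic propensity scores are treated in Section~\ref{sec:logit}.

\subsection{Population Covariate Balancing}\label{sec:method}

Each working model is defined by a score $\psi(u,O)$ and the vector
\[
G(\theta)=\EE\{\psi(\theta^\top X,O)X\}.
\]
For $\psi(u,O)=1-Tu$, the entry $G_j(\theta)$ is the population imbalance of $X_j$ under the weights $\theta^\top X$.

\begin{definition}[Population Balancing Property]\label{def:bal}
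A vector $\theta$ is \emph{$\lambda$-balanced} for $G$ if
\begin{itemize}
\item[(a)] $|G_j(\theta)|\le 3\lambda/2$ for every $j$, and
\item[(b)] $\sign(\theta_j)G_j(\theta)\ge\lambda/2$ whenever $\theta_j\neq0$.
\end{itemize}
\end{definition}

Part (a) says that every covariate is nearly balanced in the population. Part (b) says that every covariate in use is still slightly under-corrected. Together they are equivalent to
\begin{equation}\label{eq:tilt}
G(\theta)+e\in\lambda\,\partial\|\theta\|_1\quad\text{for some } e \text{ with } \|e\|_\infty\le\lambda/2 .
\end{equation}
With $e=0$, this is the optimality condition of the population Lasso.

The following \emph{balancing routine} takes a score $\psi$, a sample of size $N\in[n/5,n]$, a penalty $\lambda$ and a step size $\eta$. Let $J=\lceil\log^2n\rceil$. Divide the sample into disjoint blocks of sizes $N_t=\lfloor N/\{2(t+1)^2\}\rfloor$, $t=0,\dots,J$, and let $\PP_t$ denote the average over block $t$. Define
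\[
\soft(x)=\sign(x)(|x|-\eta\lambda)_+,\qquad \delta_t=\frac{\lambda}{6}\cdot\frac{t+1}{t+2}.
\]
Start from $\theta_0=0$ and $\hat G_0=\PP_0\{\psi(0,O)X\}$. For $t=0,\dots,J$, let $\theta_{t+1,j}$ be the point closest to $\theta_{t,j}$ in the interval
\begin{equation}\label{eq:step}
\big[\soft(\theta_{t,j}+\eta\hat G_{t,j}-\eta\delta_t),\ \soft(\theta_{t,j}+\eta\hat G_{t,j}+\eta\delta_t)\big].
\end{equation}
If $t<J$, update the imbalance on the next block,
\begin{equation}\label{eq:update}
\hat G_{t+1}=\hat G_t+\PP_{t+1}\big[\{\psi(\theta_{t+1}^\top X,O)-\psi(\theta_t^\top X,O)\}X\big].
\end{equation}
The output is $\hat\theta=\theta_{J+1}$. Each observation is used at most once, and the cost is $O(nd)$.

Step~\eqref{eq:step} makes the smallest move that is compatible with some gradient within $\delta_t$ of the estimate. It therefore does not react to noise, and the moves shrink geometrically. Step~\eqref{eq:update} estimates only the change in the gradient. Its errors are proportional to the moves, so they are summable.

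The treatment effect estimator is defined as follows.
\begin{description}
\item[Step 1:] Split the sample into two halves. On one half, run the routine with $\psi(u,O)=1-Tu$ to obtain $\hat\beta$.
\item[Step 2:] On the same half, run it with $\psi(u,O)=T(Y-u)$ to obtain $\hat\alpha$.
\item[Step 3:] For each $i$ in the other half, compute $\hat\phi_i=\phi(O_i;\hat\alpha,\hat\beta)$, where
\[
\phi(O;\alpha,\beta)=\alpha^\top X+T\,\beta^\top X\,(Y-\alpha^\top X).
\]
\item[Step 4:] Exchange the halves and repeat. Set $\hat\mu_1=n^{-1}\sum_i\hat\phi_i$ and $\hat V=n^{-1}\sum_i(\hat\phi_i-\hat\mu_1)^2$.
\end{description}
Steps 3 and 4 give the cross-fitted augmented weighting estimator \citep{rrz94,dml18} with linear weights \citep{cns22}. What is new is the way the two models are fitted.

\section{Theoretical Properties of the Proposed Estimator}

All proofs are given in the Appendix.

\subsection{Assumptions}\label{sec:ass}

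Fix a constant $K$.

\begin{assumption}[Unconfoundedness]\label{a:unc}
$Y(1)\perp T\mid X$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:ov}
$\EE[1/\{\pi^*(X)(1-\pi^*(X))\}]\le K$.
\end{assumption}

\begin{assumption}[Tails and dimension]\label{a:sg}
$\|Y(1)\|_{\psi_2}\le K$, $\|v^\top X\|_{\psi_2}\le K$ for all unit vectors $v$, and $\ell\le n^{1/2}$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{a:eig}
The smallest eigenvalue of $\EE(XX^\top)$ is at least $1/K$.
\end{assumption}

\begin{assumption}[Nondegenerate noise]\label{a:var}
$\Var\{Y(1)\mid X\}\ge1/K$.
\end{assumption}

Assumption~\ref{a:ov} is weaker than strict overlap, and allows logistic assignment with Gaussian covariates. Assumptions~\ref{a:sg} and~\ref{a:eig} bound the whole spectrum of $\EE(XX^\top)$, which is stronger than a sparse eigenvalue condition. The upper bounds use Assumption~\ref{a:var} only for confidence intervals.

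\subsection{Population Balance without Sparsity}

We first study the routine for a general score. Call $\psi$ \emph{regular}, with constants $(R,a,A)$, if $G=-\nabla L$ for a convex and twice continuously differentiable function $L$, and the following hold.
\begin{itemize}
\item[(R1)] $L(\theta)\le L(0)$ implies $\|\theta\|\le R$.
\item[(R2)] The eigenvalues of $\nabla^2L(\theta)$ lie in $[a,A]$ for $\|\theta\|\le4R$, where $a>0$.
\item[(R3)] $\|\psi(0,O)\|_{L^{16}}\le A$, and $\|\psi(\theta^\top X,O)-\psi(\theta'^\top X,O)\|_{L^{16}}\le A\|\theta-\theta'\|$ for $\|\theta\|,\|\theta'\|\le R$.
\end{itemize}

\begin{theorem}[Population Balance]\label{thm:bal}
Let $\psi$ be regular, $\max_j\|X_j\|_{\psi_2}\le K$ and $\ell\le n^{1/2}$. Fix $\eta\in(0,1/A]$. There is a constant $M_0\ge2$ such that the following hold for $\lambda=M(\ell/n)^{1/2}$, any fixed $M\ge M_0$, and all sufficiently large $n$.
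\begin{itemize}
\item[(1)] With probability at least $1-C\log^2n/n$, the output $\hat\theta$ is $\lambda$-balanced for $G$ and $\|\hat\theta\|\le R$.
\item[(2)] There is a nonrandom $\lambda$-balanced vector $\bar\theta$, not depending on $N$, with $\|\bar\theta\|\le R$ and $\|\hat\theta-\bar\theta\|=o_p(1)$.
\end{itemize}
\end{theorem}

The minimizer of $L$ may have $d$ nonzero entries and may stay far from $\hat\theta$. Under Assumptions~\ref{a:unc}--\ref{a:eig}, all scores used in this paper are regular with constants that depend only on $K$ (Lemma~\ref{lem:reg}). From now on, $\eta$ is a sufficiently small constant and $\lambda=M(\ell/n)^{1/2}$ for a sufficiently large constant $M$, as in Theorem~\ref{thm:bal}.

\subsection{Asymptotic Distribution under a Small Cut}

Consider a network with one node for the treatment, one for the outcome, and one for each covariate. Covariate $j$ has capacity $\lambda^2$. It is joined to the treatment with capacity $\lambda|\beta_j^*|$, to the outcome with capacity $\lambda|\alpha_j^*|$, and to covariate $k$ with capacity $\lambda^2|\Omega_{jk}|$. Then~\eqref{eq:cut} is the capacity of the nodes $S$ and of the edges that must also be removed to disconnect the treatment from the outcome. By the theorem of \citet{ff56}, $F$ is the maximum flow from the treatment to the outcome.

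\begin{theorem}[Minimum-Cut Bound]\label{thm:main}
Under Assumptions~\ref{a:unc}--\ref{a:eig}, there are nonrandom vectors $\bar\alpha,\bar\beta$ of bounded norm such that, with $\phi_i=\phi(O_i;\bar\alpha,\bar\beta)$,
\[
\hat\mu_1-\mul=\frac1n\sum_{i=1}^n(\phi_i-\EE\phi_i)+O_p(F)+o_p(n^{-1/2}).
\]
In particular, $\hat\mu_1-\mu_1^*=O_p(n^{-1/2}+F)$ if either $m$ or $1/\pi^*$ is linear.
\end{theorem}

The idea is as follows. Part (b) of Definition~\ref{def:bal} makes it costly for a fitted model to use a covariate. As a result, $\hat\beta$ places little mass on $P$ and $\hat\alpha$ places little mass on $I$, for every partition with a small cut. The two estimation errors can both be large, but they lie on opposite sides of the cut and are nearly orthogonal.

\begin{corollary}[Honest Confidence Intervals]\label{cor:ci}
Suppose that Assumptions~\ref{a:unc}--\ref{a:var} hold, that $\mul=\mu_1^*$, and that $F=o(n^{-1/2})$. Then $(n/\hat V)^{1/2}(\hat\mu_1-\mu_1^*)\to_dN(0,1)$ and $\hat V=O_p(1)$. Hence the interval $\hat\mu_1\pm z_{1-q/2}(\hat V/n)^{1/2}$ has coverage tending to $1-q$, uniformly over such distributions with $F\le\Delta_n$, for any sequence $\Delta_n=o(n^{-1/2})$.
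\end{corollary}

The next proposition bounds $F$ in three settings.

\begin{proposition}[Examples of Small Cuts]\label{prop:ex}
Suppose that Assumptions~\ref{a:unc}--\ref{a:eig} hold.
\begin{itemize}
\item[(a)] $F\le\min\big\{\sum_j\min(\lambda^2,\lambda|\alpha_j^*|),\ \sum_j\min(\lambda^2,\lambda|\beta_j^*|)\big\}$.
\item[(b)] Suppose that for some partition and some matrix $\Gamma$,
\begin{equation}\label{eq:O}
\EE\big\{(Y(1),X_P^\top)^\top\mid T,X_S,X_I\big\}=\Gamma X_S.
\end{equation}
Then $F\le\lambda^2|S|$ and $\mul=\mu_1^*$.
\item[(c)] Suppose that $(X_2,\dots,X_d)\sim N(0,\Theta^{-1})$, that $1\in S$, and that $\pi^*$ depends only on $X_{S\cup I}$. Then
\[
F\le\lambda^2|S|+\lambda\|\alpha_I^*\|_1+\frac{\lambda^2}{\PP(T=1)}\sum_{j\in I,\,k\in P}|\Theta_{jk}|.
\]
\end{itemize}
\end{proposition}

Part (a) covers exact and approximate sparsity of either model. In part (b), the propensity score may be an arbitrary function of $X_{S\cup I}$, and the outcome may be nonlinear in $X_P$. Only $|S|=o(n^{1/2}/\ell)$ is needed. Part (c) needs no exact conditional independence among the covariates, as two examples show.

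\begin{example}[Long-range dependence]
In part (c), let $|\Theta_{jk}|\le C|j-k|^{-3}$ for $j\ne k$. Let the treatment depend on the first half of the covariates, and let $m$ be linear in the second half. Then $F=O(\ell/n)$. Each model may involve about $d/2$ covariates, and every pair of covariates may be conditionally dependent.
\end{example}

\begin{example}[Many weak paths]\label{ex:pair}
Apart from the intercept, let $X$ consist of $p=\lfloor(d-1)/2\rfloor$ independent pairs $(U_{j1},U_{j2})$ of standard normal variables with correlation $\kappa\in(0,1/2]$. If $d$ is even, add one independent standard normal variable. For a set $B$ of $k$ pairs, let $Z_B=(Z_{B1},Z_{B2})=k^{-1/2}\sum_{j\in B}(U_{j1},U_{j2})$. For $0<r\le1/4$, let
\[
\pi^*(X)=\pi(rZ_{B1}),\qquad Y(1)=rZ_{B2}+\varepsilon,
\]
where $\varepsilon\sim N(0,1)$ is independent of $(X,T)$. Part (c), with $S=\{1\}$ and $P$ indexing $\{U_{j2}:j\in B\}$, gives
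\begin{equation}\label{eq:pair}
F\le\lambda^2(1+3\kappa k).
\end{equation}
Take $d=n^2$, $k\asymp n^{3/4}$, $\kappa=n^{-1/3}$ and $r=1/4$. Both models have about $n^{3/4}$ nonzero coefficients. Adjusting for any fixed set of $o(k)$ covariates leaves a bias of at least $cn^{-1/3}$ (Appendix~\ref{app:main}). Yet $F=O(n^{-7/12}\log n)$, so Corollary~\ref{cor:ci} applies.
\end{example}

\subsection{Minimax Optimality}

Let $\mathcal P(\Delta)$ be the class of distributions that satisfy Assumptions~\ref{a:unc}--\ref{a:var}, have a linear outcome regression $m$, and have $F\le\Delta$.

\begin{theorem}[Lower Bound]\label{thm:low}
Let $K$ exceed a universal constant, and fix $\epsilon\in(0,1/2)$. Suppose that $n\le d$, $\ell\le n^{1/2}$, $2\lambda^2\le\Delta\le1$ and $n\Delta\le d^{1/2-\epsilon}$. Then, for all sufficiently large $n$,
\[
\inf_{\tilde\mu}\ \sup_{\mathcal P(\Delta)}\ \PP\big\{|\tilde\mu-\mu_1^*|\ge c(n^{-1/2}+\Delta)\big\}\ge\frac13,
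\]
where the infimum is over all estimators.
\end{theorem}

In this range, Theorems~\ref{thm:main} and~\ref{thm:low} identify the minimax rate as $n^{-1/2}+\Delta$, and $\hat\mu_1$ attains it without knowing $\Delta$. The proof uses Example~\ref{ex:pair}, in which no covariate enters both models. Disjoint supports are therefore not enough for root-$n$ inference, and the dependence among the covariates must be taken into account.

\subsection{Comparison with the Related Work}\label{sec:compare}

\citet{npi20} and \citet{tan20} allow one model to be wrong, but require its limit to be sparse. \citet{aiw18} need only a sparse outcome model, and \citet{ws24} need only a sparse propensity score. \citet{lww23} combine the last two guarantees in one estimator, and theirs is the closest result to ours. \citet{bcnz19} give necessary conditions and root-$n$ estimators for classes defined by the approximate sparsity of the two models. All of these conditions concern the two coefficient vectors separately, and correspond to cutting the network next to the treatment or next to the outcome. Our results agree with the known lower bounds, which are worst cases over all ways of connecting the two models. The mixture argument in Theorem~\ref{thm:low} is of the type used by \citet{cg17}.

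The division of covariates into confounders, instruments and prognostic variables is standard \citep{dwr11}. \citet{gsk21} and \citet{tkpw23} use it in high dimensions. They select all predictors of the outcome, which requires those predictors to be few and sufficiently strong. Theorem~\ref{thm:main} requires no recovery of any set of covariates.

Population balance in the sense of Definition~\ref{def:bal}(a) is usually obtained by boosting \citep{hkrr18,kgz19}. Our bias bound also needs part (b), and needs both parts at the scale $(\ell/n)^{1/2}$. The recursive estimate~\eqref{eq:update} is due to \citet{sarah17} and \citet{spider18}. We are not aware of earlier use of the step~\eqref{eq:step}, or of a guarantee of the form of Theorem~\ref{thm:bal}.

Our results do not contain all of the earlier ones. Several of these papers use weaker eigenvalue conditions, and \citet{npi20} and \citet{lww23} allow generalized linear outcome models. The linear-model estimator of \citet{npi20} is also sample bounded, whereas ours need not be.

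\section{Population Balancing with a Logistic Propensity Score}\label{sec:logit}

\subsection{Method}

We now use the weights $1/\pi(\beta^\top X)=1+e^{-\beta^\top X}$, and write
\[
W_\beta=T/\pi(\beta^\top X)-1=Te^{-\beta^\top X}-(1-T).
\]
Split each training half into two parts of nearly equal size.
\begin{description}
\item[Step 1:] On the first part, run the routine with $\psi(u,O)=Te^{-u}-(1-T)$ to obtain $\hat\beta$.
\item[Step 2:] On the second part, run it with $\psi(u,O)=Te^{-\hat\beta^\top X}(Y-u)$ to obtain $\hat\alpha$.
\item[Step 3:] Compute $\hat\mu_1$ and $\hat V$ as in Section~\ref{sec:method}, now with
\[
\phi(O;\alpha,\beta)=\alpha^\top X+T(Y-\alpha^\top X)/\pi(\beta^\top X).
\]
\end{description}
These are the two scores recommended by \citet{npi20} and \citet{tan20}.

\subsection{Theoretical Results}

For this estimator we consider only cuts that consist of covariates.

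\begin{assumption}[Separation]\label{a:sep}
There is a partition $(I,S,P)$ with $1\in S$ and the following property. If $\beta_P=0$ and $\EE(W_\beta X_S)=0$, then $\EE(W_\beta X_P)=0$ and $\EE\{W_\beta Y(1)\}=0$.
\end{assumption}

In words, logistic weights that ignore $X_P$ and balance $X_S$ must also balance $X_P$ and the outcome. The partition is unknown to the analyst.

\begin{proposition}[Double Robustness]\label{prop:dr}
Let Assumptions~\ref{a:unc}--\ref{a:eig} hold and let $1\in S$. Then Assumption~\ref{a:sep} holds under either of the following conditions.
\begin{itemize}
\item[(O)] Equation~\eqref{eq:O} holds.
\item[(T)] $(T,X_I)\perp(Y(1),X_P)\mid X_S$; $\PP(T=1\mid X_S)=\pi(b^\top X_S)$ for some $b$; and $X_I=\Gamma X_S+\xi$ for some $\Gamma$, with $\xi\perp X_S\mid T=1$.
\end{itemize}
\end{proposition}

Condition (O) with $P=\emptyset$ is a sparse linear outcome model with an arbitrary propensity score. Condition (T) with $I=\emptyset$ is a sparse logistic propensity score with an arbitrary outcome regression. When $I$ and $P$ are both large, neither model need be sparse.

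\begin{theorem}[Asymptotic Properties under the Logistic Model]\label{thm:logit}
Suppose that Assumptions~\ref{a:unc}--\ref{a:eig} and~\ref{a:sep} hold.
\begin{itemize}
\item[(1)] There are nonrandom vectors $\bar\alpha,\bar\beta$ of bounded norm such that, with $\phi_i=\phi(O_i;\bar\alpha,\bar\beta)$,
\[
\hat\mu_1-\mu_1^*=\frac1n\sum_{i=1}^n(\phi_i-\EE\phi_i)+O_p\Big(\frac{|S|\ell}{n}\Big)+o_p(n^{-1/2}).
\]
\item[(2)] If also Assumption~\ref{a:var} holds and $|S|\ell=o(n^{1/2})$, then $(n/\hat V)^{1/2}(\hat\mu_1-\mu_1^*)\to_dN(0,1)$.
\item[(3)] If $\pi^*$ is logistic and $m$ is linear, each with $o(n/\ell)$ nonzero coefficients, then part (1) holds with $\phi_i=m(X_i)+T_i\{Y_i-m(X_i)\}/\pi^*(X_i)$.
\end{itemize}
\end{theorem}

The variance of $\phi_i$ in part (3) is the efficiency bound of \citet{hahn98}. The estimator is thus efficient with up to $o(n/\ell)$ covariates in each model, provided that $o(n^{1/2}/\ell)$ covariates separate the two in the sense of Assumption~\ref{a:sep}.

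\section{Discussion}

Several questions remain. First, $F$ is an upper bound that is sharp over the classes $\mathcal P(\Delta)$, but it need not be sharp at every distribution. Like sparsity, a small cut is an assumption, and we do not offer a test of it. Second, we have not extended the edge terms of~\eqref{eq:cut} to logistic weights. Third, the tuning constants depend on $K$, and we have not studied their data-driven choice or the finite sample performance of the routine. Finally, we do not know under what conditions the ordinary Lasso satisfies Definition~\ref{def:bal}. Lemma~\ref{lem:cut} below is deterministic, so it applies to any fitting method that does.

\appendix

\section{Proof of Theorem~\ref{thm:bal}}

\begin{lemma}\label{lem:conc}
Let $\|\xi\|_{L^{16}}\le\sigma$, $\max_j\|X_j\|_{\psi_2}\le K$, $\ell\le n^{1/2}$ and $n^{3/4}\le N'\le n$. With probability at least $1-3/n$, the average of $N'$ independent copies of $\xi X$ is within $C\sigma(\ell/N')^{1/2}$ of its mean in sup norm.
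\end{lemma}

\begin{proof}
Take $\sigma=1$ and let $\tilde\xi=\xi1\{|\xi|\le n^{1/8}\}$. Truncation alters some observation with probability at most $n\cdot n^{-2}$. It alters the mean of $\xi X_j$ by at most $n^{-7/8}\EE(\xi^8|X_j|)\le Cn^{-7/8}$. For integers $q\ge2$,
\[
\EE|\tilde\xi X_j|^q\le n^{(q-2)/8}(\EE\xi^4)^{1/2}(\EE X_j^{2q})^{1/2}\le q!\,C^2(Cn^{1/8})^{q-2}.
\]
Bernstein's inequality \citep[Theorem 2.10]{blm13} bounds the deviation of each truncated coordinate by $C\{(\ell/N')^{1/2}+n^{1/8}\ell/N'\}$, except with probability $2e^{-2\ell}$. Finally, $n^{1/8}(\ell/N')^{1/2}\le1$ and $2de^{-2\ell}\le2/n$.
\end{proof}

Let $\rho=1-\eta a<1$, $D_t=\theta_{t+1}-\theta_t$ and $L_\lambda=L+\lambda\|\cdot\|_1$. Define the errors
\[
\epsilon_0=\hat G_0-G(0),\qquad \epsilon_t=\hat G_t-\hat G_{t-1}-G(\theta_t)+G(\theta_{t-1}).
\]
Put $\delta_{-1}=0$, so that $\delta_t-\delta_{t-1}=\lambda/\{6(t+1)(t+2)\}$. Let $\mathcal E_t$ be the event that $\|\epsilon_s\|_\infty\le\delta_s-\delta_{s-1}$ for all $s\le t$. On $\mathcal E_t$ we have $\|\hat G_t-G(\theta_t)\|_\infty\le\delta_t$. We show by induction that, on $\mathcal E_t$,
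\begin{equation}\label{eq:ind}
L_\lambda(\theta_{t+1})\le L(0),\qquad\|\theta_{t+1}\|\le R,\qquad\|D_t\|\le R\rho^t.
\end{equation}

\paragraph{Descent.} Suppose that $L_\lambda(\theta_t)\le L(0)$, so that $\|\theta_t\|\le R$. By (R1), $L$ has a minimizer of norm at most $R$. Hence (R2) gives $\|G(\theta_t)\|\le2AR$. The exact step $\theta^+=\soft\{\theta_t+\eta G(\theta_t)\}$ therefore has norm at most $3R$.

On $\mathcal E_t$, the interval~\eqref{eq:step} contains $\theta_j^+$. So $\theta_{t+1,j}$ lies between $\theta_{t,j}$ and $\theta_j^+$, and $\|\theta_{t+1}\|\le4R$. By (R2) and $\eta\le1/A$,
\[
L_\lambda(\theta_{t+1})\le L(\theta_t)+\sum_jq_j(\theta_{t+1,j}),\qquad
q_j(x)=-G_j(\theta_t)(x-\theta_{t,j})+\frac{(x-\theta_{t,j})^2}{2\eta}+\lambda|x|.
\]
Each $q_j$ is convex and is minimized at $\theta_j^+$. Thus $q_j(\theta_{t+1,j})\le q_j(\theta_{t,j})=\lambda|\theta_{t,j}|$, and $L_\lambda(\theta_{t+1})\le L_\lambda(\theta_t)$. With (R1), this proves the first two claims of~\eqref{eq:ind}, and the third for $t=0$.

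\paragraph{Contraction.} By~\eqref{eq:step}, $\theta_{t+1}=\soft\{\theta_t+\eta(\hat G_t+e_t)\}$ for some $e_t$ with $\|e_t\|_\infty\le\delta_t$. On $\mathcal E_{t+1}$, the vector $e'=e_t-\epsilon_{t+1}$ has $\|e'\|_\infty\le\delta_{t+1}$. Hence each coordinate of
\[
\theta'=\soft\{\theta_{t+1}+\eta(\hat G_{t+1}+e')\}
\]
lies in the interval used at step $t+1$, and so $\|D_{t+1}\|\le\|\theta'-\theta_{t+1}\|$. The arguments of $\soft$ that define $\theta'$ and $\theta_{t+1}$ differ by
\[
D_t+\eta\{G(\theta_{t+1})-G(\theta_t)\}=D_t-\eta\bar HD_t,
\]
where $\bar H$ is the average of $\nabla^2L$ on the segment from $\theta_t$ to $\theta_{t+1}$. Since $\soft$ is 1-Lipschitz, (R2) gives $\|D_{t+1}\|\le\rho\|D_t\|$. This completes the induction.

\paragraph{Probability of $\mathcal E_J$.} For large $n$ and all $t\le J$, we have $N_t\ge n/\{20(t+1)^2\}\ge n^{3/4}$. Condition on blocks $0,\dots,t$, which determine $\theta_t$, $\theta_{t+1}$ and $\mathcal E_t$. On $\mathcal E_t$, (R3), \eqref{eq:ind} and Lemma~\ref{lem:conc} give
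\[
\|\epsilon_{t+1}\|_\infty\le CAR\rho^t(t+2)(\ell/n)^{1/2}
\]
with conditional probability at least $1-3/n$. Here $C$ depends only on $K$. Because $\sup_t\rho^t(t+3)^3<\infty$, this is at most $\delta_{t+1}-\delta_t$ for all $t$ once $M$ is large enough. The error $\epsilon_0$ is bounded in the same way. Thus $\PP(\mathcal E_J)\ge1-3(J+1)/n$.

\paragraph{Part (1).} The identity $\hat\theta=\soft\{\theta_J+\eta(\hat G_J+e_J)\}$ means that $\hat G_J+e_J-D_J/\eta\in\lambda\partial\|\hat\theta\|_1$. On $\mathcal E_J$, the left side differs from $G(\hat\theta)$ in sup norm by at most $2\delta_J+(A+1/\eta)R\rho^J$. This is at most $\lambda/2$ for large $n$, since $2\delta_J<\lambda/3$ and $J\ge\log^2n$. Hence~\eqref{eq:tilt} holds.

\paragraph{Part (2).} Let $\bar\theta_t$ be the iterates obtained when $\hat G_t$ is replaced by the exact gradient $G(\bar\theta_t)$, and put $\bar\theta=\bar\theta_{J+1}$. The arguments above apply with $\epsilon_t=0$. So $\bar\theta$ is $\lambda$-balanced, and the sequence $\bar\theta_t$ satisfies~\eqref{eq:ind}.

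Write the step~\eqref{eq:step} as $\theta_{t+1}=\Phi_t(\theta_t,\hat G_t)$. Each coordinate of $\Phi_t$ is the median of $\theta_{t,j}$ and the two endpoints. Therefore
\begin{equation}\label{eq:lip}
|\Phi_t(\theta,G)_j-\Phi_t(\theta',G')_j|\le|\theta_j-\theta_j'|+\eta|G_j-G_j'|.
\end{equation}
Let $\xi_t=\hat G_t-G(\theta_t)=\sum_{s\le t}\epsilon_s$, and define the nonrandom set
\[
\mathcal A_t=\{j:\bar\theta_{t,j}\ne0\ \text{ or }\ |G_j(\bar\theta_t)|>\lambda/2\}.
\]
On $\mathcal E_J$ we have $\|\xi_t\|_\infty\le\lambda/6$. Hence both $\Phi_t(\bar\theta_t,G(\bar\theta_t))$ and $\Phi_t(\bar\theta_t,G(\bar\theta_t)+\xi_t)$ vanish outside $\mathcal A_t$. In particular, $\bar\theta_{t+1}$ is supported on $\mathcal A_t$. Since $\|G(\bar\theta_t)\|\le2AR$, induction gives $|\mathcal A_t|\le C(t+1)/\lambda^2$. Applying~\eqref{eq:lip} twice,
\[
\|\theta_{t+1}-\bar\theta_{t+1}\|\le2\|\theta_t-\bar\theta_t\|+\eta\|(\xi_t)_{\mathcal A_t}\|\qquad\text{on }\mathcal E_J.
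\]
Conditioning on the earlier blocks and using (R3) gives $\EE(\epsilon_{s,j}^21_{\mathcal E_J})\le C/N_s$. For fixed $t$, it follows that
\[
\EE\{\|(\xi_t)_{\mathcal A_t}\|^21_{\mathcal E_J}\}=O\{1/(n\lambda^2)\}=O(1/\ell)=o(1).
\]
Thus $\|\theta_t-\bar\theta_t\|=o_p(1)$ for every fixed $t$. By~\eqref{eq:ind}, $\|\hat\theta-\bar\theta\|\le\|\theta_t-\bar\theta_t\|+2R\rho^t/(1-\rho)$ on $\mathcal E_J$. Let $n\to\infty$ and then $t\to\infty$. \qed

\section{Regularity of the Scores}

Define
\[
H(\beta)=\EE(Te^{-\beta^\top X}XX^\top),\qquad L_1(\beta)=\EE\{Te^{-\beta^\top X}+(1-T)\beta^\top X\}.
\]
Note that $H(0)=\Sigma$ and $\nabla^2L_1=H$.

\begin{lemma}\label{lem:reg}
Let Assumptions~\ref{a:unc}--\ref{a:eig} hold. On every ball of fixed radius, the eigenvalues of $H(\beta)$ are bounded above and away from zero. Moreover, $L_1(\beta)\ge c\|\beta\|-2K$ for all $\beta$. The scores $1-Tu$, $T(Y-u)$, $Te^{-u}-(1-T)$ and $Te^{-\beta^\top X}(Y-u)$ are regular, the last uniformly for $\beta$ in a ball of fixed radius.
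\end{lemma}

\begin{proof}
For bounded $\beta$ and unit vectors $v$, each fixed moment of $e^{\pm\beta^\top X}$, $Z=v^\top X$ and $Y(1)$ is bounded. H\"older's inequality then gives the upper eigenvalue bound. It also gives (R3), using $|e^{-x}-e^{-y}|\le|x-y|(e^{-x}+e^{-y})$. For the lower bounds, H\"older's inequality with three factors yields
\begin{align*}
K^{-3}\le(\EE Z^2)^3&\le v^\top H(\beta)v\cdot\EE(1/\pi^*)\cdot\EE(e^{\beta^\top X}Z^4),\\
K^{-3}\le(\EE Z^2)^3&\le\EE\{(1-\pi^*)|Z|\}\cdot\EE\{1/(1-\pi^*)\}\cdot\EE|Z|^5.
\end{align*}
The first line bounds the eigenvalues of $H(\beta)$ from below. Next, for every real $u$,
\[
\pi^*e^{-u}+(1-\pi^*)u\ge(1-\pi^*)|u|-2/\pi^*.
\]
This is clear for $u\ge0$. For $u<0$ it follows from $e^{|u|}\ge u^2/2$ and $\pi^*u^2/2-2|u|\ge-2/\pi^*$. Taking $u=\beta^\top X$ and using the second line gives the bound on $L_1$. As $L_1(0)\le1$, the third score satisfies (R1). The other three scores have quadratic losses, with Hessian $H(0)$ or $H(\beta)$ and a gradient at zero of bounded norm. They therefore satisfy (R1) as well.
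\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:ci} and Proposition~\ref{prop:ex}}\label{app:main}

\begin{lemma}\label{lem:cut}
Let the eigenvalues of $\Sigma$ lie in $[a,A]$. Suppose that $\beta$ is $\lambda$-balanced with gradient $g=\Sigma(\beta^*-\beta)$, and that $\alpha$ is $\lambda$-balanced with gradient $h=\Sigma(\alpha^*-\alpha)$. Then $|g^\top\Omega h|\le CF$, where $C$ depends only on $a$ and $A$.
\end{lemma}

\begin{proof}
Fix a partition and let $\Delta=\cut(I,S,P)$. By Definition~\ref{def:bal}(a),
\begin{equation}\label{eq:easy}
\|g_S\|^2+\|h_S\|^2\le C\Delta,\qquad |x^\top\Omega_{IP}\,y|\le C\Delta\quad\text{for } x\in\{g_I,h_I\},\ y\in\{g_P,h_P\}.
\end{equation}
The rows $P$ of the identity $\Omega g=\beta^*-\beta$ read
\[
\Omega_{PP}g_P+\Omega_{PS}g_S+\Omega_{PI}g_I=\beta_P^*-\beta_P.
\]
Multiply by $g_P^\top$. Definition~\ref{def:bal}(b) gives $g_P^\top\beta_P\ge\lambda\|\beta_P\|_1/2$, so
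\[
A^{-1}\|g_P\|^2+\frac\lambda2\|\beta_P\|_1\le\frac{3\lambda}2\|\beta_P^*\|_1+a^{-1}\|g_P\|\,\|g_S\|+|g_I^\top\Omega_{IP}g_P|.
\]
By~\eqref{eq:easy} and Young's inequality, we obtain the first bound in
\begin{equation}\label{eq:sides}
\|g_P\|^2+\lambda\|\beta_P\|_1\le C\Delta,\qquad\|h_I\|^2+\lambda\|\alpha_I\|_1\le C\Delta.
\end{equation}
The second follows in the same way from the rows $I$ of $\Omega h=\alpha^*-\alpha$. Now expand
\[
g^\top\Omega h=h_P^\top(\beta_P^*-\beta_P)+g_I^\top(\alpha_I^*-\alpha_I)-g_I^\top\Omega_{IP}h_P+g_{S\cup P}^\top\,\Omega_{S\cup P,\,S\cup I}\,h_{S\cup I}.
\]
The first two terms are at most $C\Delta$ in absolute value, by Definition~\ref{def:bal}(a) and~\eqref{eq:sides}. The third is bounded by~\eqref{eq:easy}. The last is at most $a^{-1}\|g_{S\cup P}\|\,\|h_{S\cup I}\|\le C\Delta$. Minimize over partitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
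The gradients in Steps 1 and 2 are $g$ and $h$ of Lemma~\ref{lem:cut}. For fixed $\alpha$ and $\beta$,
\[
\EE\phi(O;\alpha,\beta)=\beta^{*\top}\Sigma\alpha+\beta^\top\Sigma(\alpha^*-\alpha)=\mul-g^\top\Omega h.
\]
Let $\bar\alpha,\bar\beta$ be given by Theorem~\ref{thm:bal}(2). They are the same for both halves. Let $\PP'$ be the average over one half, and let $\hat\phi$ be the score with coefficients fitted on the other half. Write $\EE'$ for expectation given those coefficients, and $\bar\phi=\phi(\cdot;\bar\alpha,\bar\beta)$. Then
\begin{equation}\label{eq:dec}
\PP'\hat\phi-\mul=(\PP'-\EE')\bar\phi+(\PP'-\EE')(\hat\phi-\bar\phi)+(\EE'\hat\phi-\mul).
\end{equation}
With probability tending to one, both fits are bounded and $\lambda$-balanced. On that event the last term is at most $CF$ in absolute value by Lemma~\ref{lem:cut}, and H\"older's inequality gives
\begin{equation}\label{eq:l2}
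\EE'(\hat\phi-\bar\phi)^2\le C(\|\hat\alpha-\bar\alpha\|^2+\|\hat\beta-\bar\beta\|^2)=o_p(1).
\end{equation}
The middle term of~\eqref{eq:dec} is thus $o_p(n^{-1/2})$ by Chebyshev's inequality. Average over the two halves. The last assertion follows from~\eqref{eq:miss} and $\Var(\bar\phi)\le C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
The fourth moment of $\bar\phi$ is bounded. Since $X_1=1$, Definition~\ref{def:bal}(a) gives $\EE(T\bar\beta^\top X)\ge1-3\lambda/2$. Conditioning on $(X,T)$,
\[
\Var(\bar\phi)\ge K^{-1}\EE\{T(\bar\beta^\top X)^2\}\ge K^{-1}(1-3\lambda/2)^2,
\]
which is bounded away from zero for large $n$. Lyapunov's theorem therefore applies to the sum in Theorem~\ref{thm:main}. The sample variance of the $\phi_i$ is $\Var(\bar\phi)+o_p(1)$. By~\eqref{eq:l2} and Markov's inequality, $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_p(1)$. Hence $\hat V=\Var(\bar\phi)+o_p(1)$.
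\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For (a), take $P=\emptyset$ and $S=\{j:|\alpha_j^*|>\lambda\}$, or take $I=\emptyset$ and $S=\{j:|\beta_j^*|>\lambda\}$.

For (b) and (c), let $Q=S\cup I$ and write $X_P=\Lambda X_Q+\xi$ with $\EE(T\xi X_Q^\top)=0$. Block inversion gives
\[
\Omega_{PP}=\{\EE(T\xi\xi^\top)\}^{-1},\qquad\Omega_{PQ}=-\Omega_{PP}\Lambda,\qquad\beta_P^*=\Omega_{PP}\,\EE\xi.
\]
In (b), the columns $I$ of $\Lambda$ vanish and $\EE\xi=0$. So $\Omega_{PI}=0$ and $\beta_P^*=0$. Also $Y(1)=\gamma^\top X_S+\varepsilon$ for some $\gamma$, with $\EE(\varepsilon\mid T,X_Q)=0$. Hence $X^\top\alpha^*=\gamma^\top X_S+\alpha_P^{*\top}\xi$. This gives $\alpha_I^*=0$ and $\mul=\gamma^\top\EE X_S=\mu_1^*$.

In (c), $\xi\sim N(0,\Theta_{PP}^{-1})$ is independent of $(T,X_Q)$, and the columns $I$ of $\Lambda$ equal $-\Theta_{PP}^{-1}\Theta_{PI}$. So $\beta_P^*=0$ and $\Omega_{PI}=\Theta_{PI}/\PP(T=1)$.
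\end{proof}

\paragraph{The bias in Example~\ref{ex:pair}.} Let $X_{\mathcal A}$ be a fixed set of $o(k)$ covariates. Let $Z'$ be the part of $Z_{B1}$ that comes from pairs with no member in $\mathcal A$, so that $\Var(Z')=1-o(1)$. The other pairs contribute nothing to the bias, which equals $r\kappa\,\EE\{\EE(Z'\mid X_{\mathcal A},T=1)\}$. By Stein's identity,
\[
\EE(Z'\mid X_{\mathcal A},T=1)=\frac{r\Var(Z')\,\EE\{\pi'(rZ_{B1})\mid X_{\mathcal A}\}}{\PP(T=1\mid X_{\mathcal A})}.
\]
The denominator is at most one, so the bias is at least $c\kappa r^2$.

\section{Proof of Theorem~\ref{thm:low}}

Set $Y(0)=0$ throughout. Take
\[
k=\lceil\Delta/\lambda^2\rceil,\qquad\kappa=\frac{\Delta}{6k\lambda^2},\qquad r^2=\frac{c_0k\ell}{n},
\]
where $c_0\le1/16$ is a small constant. Since $M\ge2$, we have $k\le\min(n/\ell,d^{1/2-\epsilon})$ and $r\le1/4$. Let $Q_B$ be the distribution in Example~\ref{ex:pair}. It has $\mu_1^*=0$, and it belongs to $\mathcal P(\Delta)$ by~\eqref{eq:pair}.

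Let $Q_0$ have the same distribution of $X$. Under $Q_0$, let $X$, $T$ and $Y(1)$ be independent, with $\PP(T=1)=1/2$ and with $Y(1)$ distributed as $Y$ given $T=1$ under $Q_B$. The law of $(T,Y)$ is then the same under $Q_0$ and every $Q_B$. Under $Q_0$ we have $F\le\lambda^2$, so $Q_0\in\mathcal P(\Delta)$. By Stein's identity, its target is
\[
\mu_1^*=r\,\EE_{Q_B}(Z_{B2}\mid T=1)=2\kappa r^2\,\EE\pi'(rZ_{B1})\ge c\kappa r^2\ge c\Delta .
\]

The likelihood ratio $dQ_B/dQ_0$ has the form $f(Z_B,T,Y)$, and its mean over $Z_B$ is one for each value of $(T,Y)$. We first bound $\chi=\EE_{Q_0}f^2-1$. Let $\varphi$ be the standard normal density, $p_1$ the density of $Y$ given $T=1$, and $\nu=\EE_{Q_B}(Z_{B2}\mid T=1)$. We have $\nu^2\le\EE_{Q_B}(Z_{B2}^2\mid T=1)\le2$. Jensen's inequality gives $p_1(y)\ge\varphi(y)\exp(r\nu y-r^2)$. Therefore
\[
\int\frac{\varphi(y-rz)^2}{p_1(y)}\,dy\le\exp\{r^2(1+z^2-2\nu z+\nu^2/2)\}\le\exp\{r^2(2z^2+4)\}.
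\]
It follows that
\[
\chi\le\EE\{2\pi(rZ_{B1})-1\}^2+2\,\EE\big[\exp\{r^2(2Z_{B2}^2+4)\}-1\big]\le C_1r^2
\]
for a universal constant $C_1$.

For two sets $B,B'$, let $\omega=|B\cap B'|/k$. After a common whitening, $Z_B$ and $Z_{B'}$ are standard normal vectors whose cross-covariance is $\omega$ times the identity. Expanding $f$ in Hermite polynomials for each value of $(T,Y)$ gives
\[
\EE_{Q_0}\{f(Z_B,T,Y)f(Z_{B'},T,Y)\}\le1+\omega\chi .
\]
Now let $B,B'$ be independent and uniform among the sets of $k$ pairs, and let $\bar Q$ be the mixture of the laws $Q_B^n$. The moment generating function of the hypergeometric variable $|B\cap B'|$ is at most that of a binomial variable with parameters $k$ and $k/p$ \citep[Theorem 4]{hoeffding63}. Hence
\[
1+\chi^2(\bar Q,Q_0^n)\le\EE\exp(C_1c_0\ell\,|B\cap B'|)\le\exp\Big(\frac{k^2}{p}\,d^{C_1c_0}\Big).
\]
This tends to one if $C_1c_0\le\epsilon$. So the total variation distance between $\bar Q$ and $Q_0^n$ tends to zero, while their targets differ by at least $c\Delta$. Le Cam's two-point argument gives the term $\Delta$.

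For the term $n^{-1/2}$, take $X$ as above, with $X$, $T$ and $Y(1)$ independent and $\PP(T=1)=1/2$. Compare $Y(1)\sim N(0,1)$ with $Y(1)\sim N(cn^{-1/2},1)$ for a small constant $c$. \qed

\section{Proofs for Section~\ref{sec:logit}}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
Let $\beta_P=0$ and $\EE(W_\beta X_S)=0$. Then $W_\beta$ is a function of $(T,X_S,X_I)$. Under (O), conditioning on these variables gives the claim.

Under (T), the location model for $X_I$ and the identity $\pi(u)=\{1-\pi(u)\}e^u$ give
\[
\EE(W_\beta\mid X_S)=\{1-\pi(b^\top X_S)\}(e^{-U}-1),
\]
where
\[
U=(\beta_S+\Gamma^\top\beta_I-b)^\top X_S-\log\EE(e^{-\beta_I^\top\xi}\mid T=1).
\]
As $1\in S$, the variable $U$ is a linear form in $X_S$, and so $\EE(W_\beta U)=0$. But $u(e^{-u}-1)<0$ for $u\ne0$. Thus $U=0$ and $\EE(W_\beta\mid X_S)=0$ almost surely. The conditional independence in (T) completes the proof.
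\end{proof}

Define
\begin{gather*}
g(\beta)=\EE(W_\beta X),\qquad h(\alpha,\beta)=\EE\{Te^{-\beta^\top X}(Y-\alpha^\top X)X\},\\
\mathcal B(\alpha,\beta)=\EE[W_\beta\{Y(1)-\alpha^\top X\}].
\end{gather*}
Then $\EE\phi(O;\alpha,\beta)=\mu_1^*+\mathcal B(\alpha,\beta)$. Also $\nabla_\alpha\mathcal B=-g$ and $\nabla_\beta\mathcal B=-h$. By H\"older's inequality, the Hessian of $\mathcal B$ has bounded operator norm on bounded sets. Finally, $g=-\nabla L_1$ and $h=-\nabla_\alpha L_2$, where $L_2(\alpha,\beta)=\EE\{Te^{-\beta^\top X}(Y-\alpha^\top X)^2\}/2$.

\begin{lemma}\label{lem:logit}
Let Assumptions~\ref{a:unc}--\ref{a:eig} and~\ref{a:sep} hold, and put $s=|S|$. Suppose that $\beta$ is $\lambda$-balanced for $g$, that $\alpha$ is $\lambda$-balanced for $h(\cdot,\beta)$, and that both have bounded norm. Then $|\mathcal B(\alpha,\beta)|\le Cs\lambda^2$.
\end{lemma}

\begin{proof}
Let $e$ and $e'$ be the vectors in~\eqref{eq:tilt} for $\beta$ and $\alpha$. Define
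\begin{align*}
\beta^o&=\arg\min_{b:\,b_P=0}\ \{L_1(b)-e_I^\top b_I+\lambda\|b_I\|_1\},\\
\alpha^o&=\arg\min_{x:\,x_I=0}\ \{L_2(x,\beta^o)-e_P'^\top x_P+\lambda\|x_P\|_1\}.
\end{align*}
The added terms are nonnegative, so both minimizers exist and are bounded by Lemma~\ref{lem:reg}. Write $g^o=g(\beta^o)$ and $h^o=h(\alpha^o,\beta^o)$. The optimality conditions give
\[
g_S^o=0,\qquad h_S^o=0,\qquad g_I^o+e_I\in\lambda\partial\|\beta_I^o\|_1,\qquad h_P^o+e_P'\in\lambda\partial\|\alpha_P^o\|_1 .
\]
In particular, $\|g_I^o\|_\infty$ and $\|h_P^o\|_\infty$ are at most $3\lambda/2$. Since $\alpha_I^o=0$, Assumption~\ref{a:sep} gives
\begin{equation}\label{eq:man}
g_P(b)=0\ \text{ and }\ \mathcal B(\alpha^o,b)=0\qquad\text{whenever } b_P=0\text{ and }g_S(b)=0.
\end{equation}
This applies to $b=\beta^o$.

We next show that $h_I^o=0$. Let $w$ be a unit vector supported on $I$, and let $0<t\le1$. Let $b_t=\beta^o+tw+z_t$, where $z_t$ is supported on $S$ and minimizes $L_1(b_t)$. Then $b_t$ is bounded by Lemma~\ref{lem:reg}, and $g_S(b_t)=0$. Strong convexity gives
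\[
c\|z_t\|^2\le\{g(\beta^o+tw)-g(b_t)\}^\top z_t=\{g(\beta^o+tw)-g^o\}^\top z_t\le Ct\|z_t\|,
\]
so $\|z_t\|\le Ct$. By~\eqref{eq:man}, a Taylor expansion and $h_S^o=0$,
\[
0=\mathcal B(\alpha^o,b_t)-\mathcal B(\alpha^o,\beta^o)=-t\,w^\top h^o+O(t^2).
\]
Letting $t\to0$ gives $h_I^o=0$.

Put $u=\beta-\beta^o$ and $v=\alpha-\alpha^o$. Strong convexity gives $c\|u\|^2\le\{g^o-g(\beta)\}^\top u$. We split the right side over the three sets. The coordinates in $I$ contribute at most zero, by monotonicity of the subdifferential. Those in $S$ contribute at most $(3/2)\lambda s^{1/2}\|u\|$. Those in $P$ contribute $-g_P(\beta)^\top\beta_P\le-\lambda\|u_P\|_1/2$. Hence
\[
\|u\|^2+\lambda\|u_P\|_1\le Cs\lambda^2 .
\]
Similarly,
\[
c\|v\|^2\le\{h(\alpha^o,\beta)-h(\alpha,\beta)\}^\top v\le C\|u\|\,\|v\|+\{h^o-h(\alpha,\beta)\}^\top v.
\]
The same splitting applies to the last term, with the roles of $I$ and $P$ exchanged. It yields
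\[
\|v\|^2+\lambda\|v_I\|_1\le Cs\lambda^2 .
\]
Finally, expand $\mathcal B$ around $(\alpha^o,\beta^o)$, where it vanishes. Since $g^o$ is supported on $I$ and $h^o$ on $P$,
\[
|\mathcal B(\alpha,\beta)|\le|g_I^{o\top}v_I|+|h_P^{o\top}u_P|+C(\|u\|^2+\|v\|^2)\le Cs\lambda^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
Apply Theorem~\ref{thm:bal} to Step 1, and then to Step 2 conditionally on $\hat\beta$. With probability tending to one, $(\hat\alpha,\hat\beta)$ satisfies the conditions of Lemma~\ref{lem:logit}. Moreover, $\|\hat\beta-\bar\beta\|=o_p(1)$ and $\|\hat\alpha-\bar\alpha(\hat\beta)\|=o_p(1)$, where $\bar\alpha(\beta)$ is the output of the routine with exact gradient $h(\cdot,\beta)$.

The function $h$ is Lipschitz on bounded sets. So~\eqref{eq:lip} and~\eqref{eq:ind} give, for bounded $\beta,\beta'$ and every $t\le J$,
\[
\|\bar\alpha(\beta)-\bar\alpha(\beta')\|\le C2^t\|\beta-\beta'\|+C\rho^t .
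\]
Therefore $\|\hat\alpha-\bar\alpha\|=o_p(1)$ for $\bar\alpha=\bar\alpha(\bar\beta)$. Part (1) now follows from~\eqref{eq:dec} and~\eqref{eq:l2}, with $\mu_1^*$ in place of $\mul$ and Lemma~\ref{lem:logit} in place of Lemma~\ref{lem:cut}.

Part (2) follows as in Corollary~\ref{cor:ci}. The weights are at least one, so $\Var(\bar\phi)\ge\PP(T=1)/K\ge K^{-2}$.

For part (3), let $\pi^*(X)=\pi(X^\top\beta^\dagger)$, where $\beta^\dagger$ has $s_1$ nonzero entries. Then $g(\beta^\dagger)=0$, so $\beta^\dagger$ minimizes $L_1$ and is bounded. By Definition~\ref{def:bal},
\[
c\|\hat\beta-\beta^\dagger\|^2\le g(\hat\beta)^\top(\beta^\dagger-\hat\beta)\le(3/2)\lambda s_1^{1/2}\|\hat\beta-\beta^\dagger\|.
\]
Thus $\|\hat\beta-\beta^\dagger\|=o_p(1)$. Since $h(\alpha^*,\hat\beta)=0$, the same argument gives $\|\hat\alpha-\alpha^*\|=o_p(1)$. We may therefore use $(\alpha^*,\beta^\dagger)$ in place of $(\bar\alpha,\bar\beta)$ in part (1).
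\end{proof}

\end{document}
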